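# Minimum contrast estimators on sieves: the exact size of the logarithmic factor

Claude

*Autonomous unpublished manuscript*

Birgé and Massart (1998) bounded the quadratic risk of a minimum contrast estimator on a sieve of metric dimension $D$ by a bias term plus $\mathscr LD/n$. The factor $\mathscr L$ grows like the logarithm of an index $r$ which compares uniform and $L_2$ approximation. We sharpen their exponential inequality under the same metric assumptions. The logarithm becomes an iterated logarithm for bounded contrasts, and its square root for Gaussian least squares. Matching lower bounds give the order of the worst-case risk in regression, simultaneously in $n$, $D$ and $r$. A variant for Vapnik–Chervonenkis sieves of finite metric dimension replaces $\log n$ by $\log\log n$ in the known bounds for rho-estimators and for classification under bounded noise. This factor cannot be removed either.

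*Keywords:* chaining; empirical processes; metric dimension; minimum contrast estimators; rho-estimators; sieves

## 1. Introduction

Suppose that we observe $Y_i=s(X_i)+W_i$, $1\le i\le n$, and estimate the bounded function $s$ by least squares or least absolute deviations over a uniformly bounded sieve $S$. Let $d$ be the $L_2$ distance for the design distribution. Suppose that each ball of radius $\sigma$ in $S$ has a $\delta$-net with at most $(B'\sigma/\delta)^D$ points, which also approximates the ball uniformly to within $r\delta$. From their main exponential inequality (their Theorem 5), Birgé and Massart (1998) derive

$$
\mathrm E\,d^2(s,\hat s)\le C\Big[d^2(s,S)+\mathscr L\frac Dn\Big],\qquad \mathscr L=\log B'+\ell,\qquad \ell=\log\big(e+r\sqrt{D/n}\big). \tag{1.1}
$$

In their Section 6.2.2 they ask how far such logarithmic factors are needed. The term $\ell$ is of particular interest because it does not come from the $L_2$ geometry of $S$. It is the cost of minimizing over the whole sieve instead of a coarse net.

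We determine this cost. If the $L_p$-norms of the errors grow like $q(p)$, the right factor for least squares is

$$
\mathscr L_q=1+\log B'+\int_1^\ell q(x\wedge\lambda)\,\frac{dx}x,\qquad \lambda=\log\Big(e+\frac n{D(1+\log\ell)}\Big). \tag{1.2}
$$

For least absolute deviations the same holds with $q\equiv1$, whatever the tails of the errors. For instance, take $D\ge30$ and $B'$ fixed, and $r=n$. The worst-case risk for $s\in S$, multiplied by $n$, then has the following order.

| Estimator | Bound (1.1) | Exact order |
|---|---|---|
| Least absolute deviations | $\log n$ | $\log\log n$ |
| Least squares, bounded errors | $\log n$ | $\log\log n$ |
| Least squares, Gaussian errors | $\log n$ | $\sqrt{\log n}$ |
| Least squares, Laplace errors | $\log n$ | $\log n$ |

Let us place this among related results. The inequality of Birgé and Massart underlies the model selection theory of Barron *et al.* (1999). Bracketing methods (Shen and Wong 1994; Zhivotovskiy 2017) give a factor $\log(B'r)$ when the brackets are built from the above nets. Chaining under Bernstein's moment condition has since been refined (van de Geer and Lederer 2013; Dirksen 2015), but the last line of the table shows that this condition alone does not allow a smaller factor. For linear sieves and bounded Lipschitz contrasts, contraction removes $r$ altogether (see Koltchinskii 2006). Our concern is therefore with nonlinear sieves. One can also avoid $r$ by changing the estimator, as in Le Cam (1973), Birgé (1983) or, recently, Mendelson (2026).

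Another line of work replaces uniform approximation by a Vapnik–Chervonenkis (VC) condition. With VC dimension $V$, the complexity term is $V\log(n/V)$, or $V$ times the logarithm of Alexander's capacity. See Massart and Nédélec (2006), Giné and Koltchinskii (2006) and, for rho-estimators, Baraud *et al.* (2017) and Baraud and Birgé (2018). Closest to our work are Bshouty *et al.* (2009), to whom we owe the idea of using the metric and VC dimensions together. They obtain a factor of order $\sqrt{\log n}$ in classification without noise. We obtain $\log\log n$, allow noise and general bounded contrasts, and show that this is then optimal.

Our upper bounds use familiar tools. The use of Bennett-type tails in maximal inequalities is discussed by Talagrand (1994) and Wellner (2017). Nets whose entropy doubles at each step come from generic chaining (Talagrand 2005), and symmetrization with a large auxiliary sample goes back to Devroye (1982). What is new, as far as we know, is the factor (1.2), its VC counterpart, and the sieves which attain them.

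Section 2 explains the form of (1.2), and Section 3 describes the sieves. Section 4 contains the statistical results and Section 5 the exponential inequality behind them. After some remarks in Section 6, the proofs are gathered in Section 7.

## 2. Motivations

The following heuristic argument is not used in the proofs. Take a bounded contrast, $D$ fixed and $\sigma^2=1/n$. Two elements of $S$ at distance $\sigma e^{-x}$ can differ by a constant on a set of probability $e^{-2x}/n$. Such a set contains $m$ observations with probability at most $e^{-2mx}$. A net at this scale offers about $e^{Dx}$ such sets, so none should contain more than a multiple of $D$ observations. Bernstein's inequality would allow $Dx$ of them.

The count is still of order $D$ if we go from $x$ to $2x$ in a single step. Uniform approximation takes over when $x$ reaches $\ell$, that is, after about $\log\ell$ steps. When observations are weighted by errors, each step can also select an error of size $q(x)$ among $e^x$ candidates, until $x$ reaches $\lambda$ and the sample is exhausted. Summing over dyadic $x$ suggests (1.2).

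Throughout, $\kappa$ is a numerical constant and $C$ a constant depending on the indicated parameters. Both may change from line to line. We write $|\cdot|$ for the cardinality of a finite set and for Lebesgue measure, and $\|\cdot\|_\infty$ for the supremum norm. Estimators are assumed measurable, and outer probabilities are used where needed.

## 3. The sieves

### 3.1. Covering properties

A sieve $S$ is a set of functions in $L_2(\mu)$, with distance $d$. Let $D,B',r\ge1$.

**Covering Property N$(D,B')$.** *For $\sigma\ge\sqrt{D/n}$, $0<\delta<\sigma/5$ and every ball $\mathscr B$ of $S$ with radius $\sigma$, there is a map $\pi:\mathscr B\to\mathscr B$ such that $|\pi(\mathscr B)|\le(B'\sigma/\delta)^D$ and $d(u,\pi u)\le\delta$ for all $u\in\mathscr B$.*

**Covering Property M$(D,B',r)$.** *Property* N$(D,B')$ *holds with maps which also satisfy $\|u-\pi u\|_\infty\le r\delta$.*

The second property is that of Birgé and Massart. Since $r$ will matter very little, crude ways of checking it become useful. Let $\mu$ be a probability, and let $S$ have values in $[-1,1]$ and satisfy N$(D,B')$. The uniform condition is then automatic when $r\delta\ge2$.

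1. If $|S|\le e^{Dm}$, then M$(D,B',2e^m\sqrt{n/D})$ holds, since $\pi$ can be the identity when $r\delta<2$. Thus $\ell\le2+m$.
2. Suppose that every subset of $S$ contains a uniform $\eta$-net with at most $(n^a/\eta)^D$ points, for all $\eta\le1$. Then M$(2D,B',2n^{a+1})$ holds, since $n^a/\delta\le(\sigma/\delta)^2$ when $\delta<n^{-a-1}$.

By the *VC dimension* of a class of functions we mean that of its subgraphs. Suppose that it is at most $V\ge1$ and that the functions have values in $[-1,1]$. By Haussler (1995, Corollary 3), for every probability $Q$ and $0<\varepsilon\le1$, the $\varepsilon$-covering number in $L_1(Q)$ is at most

$$
e(V+1)(4e/\varepsilon)^V\le(e/\varepsilon)^{5V}. \tag{3.1}
$$

### 3.2. Gauges

A *gauge* is a non-decreasing function $q$ on $[1,\infty)$ such that $q(1)=1$ and $q(x)/x$ is non-increasing. With $\ell$ and $\lambda$ as in (1.1) and (1.2), we set

$$
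\mathscr J_q=\int_1^\ell q(x\wedge\lambda)\frac{dx}x,\qquad \mathscr L_q=1+\log B'+\mathscr J_q .
$$

Then $\log\ell\le\mathscr J_q\le\ell-1$. For $q\equiv1$ we have $\mathscr J_q=\log\ell$, and for $q(x)=\sqrt x$ we have $\mathscr J_q\le2\sqrt\ell$.

## 4. Illustrations

### 4.1. Regression

Let the $X_i$ be independent with average distribution $\mu$. Let the $W_i$ be independent copies of $W$, independent of the design. The function $s$ and the elements of $S$ have values in $[-1,1]$. We consider two settings.

**(LS)** The criterion is $n^{-1}\sum_i(Y_i-t(X_i))^2$. The error is centred and $(\mathrm E|W|^p)^{1/p}\le Kq(p)$ for all $p\ge1$, where $q$ is a gauge and $K\ge1$.

**(LAD)** The criterion is $n^{-1}\sum_i|Y_i-t(X_i)|$. The error has median $0$ and a density which is continuous and positive at $0$. Here we put $q\equiv1$.

**Theorem 1.** *(i) If $S$ satisfies* M$(D,B',r)$ *and $\hat s$ minimizes the criterion over $S$ to within $1/n$, then, for $p\ge1$,*

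$$
\mathrm E\,d^p(s,\hat s)\le C\big[d^p(s,S)+(\mathscr L_qD/n)^{p/2}\big].
$$

*(ii) Let the $X_i$ be uniform on $[0,1]$. In setting* (LS)*, assume also that*

$$
\mathrm P[W\ge q(x)/K]\ge e^{-x}/K\qquad\text{for all }x\ge1. \tag{4.1}
$$

*For all $n\ge1$, $D\ge30$, $B'\ge1$ and $r\ge1$, there are a finite sieve $S$ satisfying* M$(D,B',r)$ *and a point $s\in S$ such that every minimizer $\hat s$ of the criterion satisfies*

$$
\mathrm E\,d^2(s,\hat s)\ge C^{-1}\big[1\wedge(\mathscr L_qD/n)\big].
$$

*The constants depend only on $p$, $K$ and the law of $W$.*

Since $d\le2$, the worst-case quadratic risk has exact order $1\wedge(\mathscr L_qD/n)$. Both conditions on $W$ in (LS) hold with $q\equiv1$ for bounded non-degenerate centred errors. They hold with $q(x)=x^{1/\alpha}$ for a density proportional to $\exp(-|w|^\alpha)$, $\alpha\ge1$.

### 4.2. Density estimation

Let $Z_1,\dots,Z_n$ be independent with density $s^2$ with respect to $\mu$, and let $S$ be a countable set of square roots of densities. Following Baraud and Birgé (2018), put

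$$
\mathbf T(t,u)=\sum_{i=1}^n\frac{u-t}{u+t}(Z_i),\qquad \Upsilon(t)=\sup_{u\in S}\mathbf T(t,u),
$$

with $0/0=0$. A *rho-estimator* is any $\hat s\in S$ with $\Upsilon(\hat s)\le\inf_S\Upsilon+1$.

**Theorem 2.** *Let $\hat s$ be a rho-estimator and $D\le n$.*

*(i) If $\mu$ is a probability and $S$ satisfies* M$(D,B',r)$*, then*

$$
\mathrm E\,d^2(s,\hat s)\le\kappa\Big[d^2(s,S)+\frac Dn\big(1+\log B'+\log\log(e+r)\big)\Big].
$$

*(ii) If $S$ satisfies* N$(D,B')$ *and has VC dimension at most $V$, then*

$$
\mathrm E\,d^2(s,\hat s)\le\kappa\Big[d^2(s,S)+\frac Vn+\frac Dn\Big(1+\log B'+\log\log\frac{en}D\Big)\Big].
$$

For maximum likelihood, Theorem 3 of Birgé and Massart (1998) has the factor $1+\log[B'(1+r)]$ in place of the one in (i). Proposition 1 below shows that the two estimators really differ in this way. Part (ii) improves on the bound $(V/n)\log(en/V)$ known for rho-estimators when $D(1+\log B')$ is of order $V$.

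### 4.3. Classification

Let $(X_i,Y_i)$ be independent and identically distributed, with $X_i\sim\mu$, $Y_i\in\{0,1\}$ and $|2\mathrm P[Y_1=1|X_1]-1|\ge h>0$. Let $S$ be a countable set of indicator functions containing the Bayes rule $s$. Denote by $\mathscr E(t)$ the excess probability of error of $t$ over $s$. We say that the *capacity* is at most $\theta\ge1$ if

$$
\mu\Big(\bigcup_{u\in S,\ d(u,s)\le\sigma}\{u\ne s\}\Big)\le\theta\sigma^2\qquad\text{for all }\sigma\ge\sqrt{D/n}.
$$

This always holds with $\theta=1\vee(n/D)$.

**Theorem 3.** *If $S$ satisfies* N$(D,B')$*, with VC dimension at most $V$ and capacity at most $\theta$, then every minimizer $\hat s$ of the empirical error satisfies*

$$
\mathrm E\,\mathscr E(\hat s)\le\kappa\Big[\frac{D(1+\log B')}{nh}+\frac{V+D\log\log(e\theta)}n\Big].
$$

The bound of Giné and Koltchinskii (2006) is $V/(nh)$ times the logarithm of the capacity, computed over $\sigma^2\ge V/(nh^2)$. Here the capacity enters through an iterated logarithm, in a term free of $h$.

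### 4.4. Further lower bounds

**Proposition 1.** *There is a numerical constant $\kappa$ such that the following holds whenever $D\ge30$ and $\kappa\le\theta\le n/D$. In each case $\mu$ is Lebesgue measure on $[0,1]$, and the sieve is finite and contains $s$.*

*(i) There is a classification problem with $h=1/2$, Property* N$(D,1)$*, VC dimension at most $D$ and capacity at most $\theta$, in which every minimizer of the empirical error has $\mathrm E\,\mathscr E(\hat s)\ge D\log\log\theta/(\kappa n)$.*

*(ii) There is a sieve of square roots of densities, with Property* M$(D,1,n/D)$ *and VC dimension at most $D$, on which every rho-estimator has $\mathrm E\,d^2(s,\hat s)\ge D\log\log(n/D)/(\kappa n)$.*

*(iii) There is a sieve of square roots of densities, with Property* M$(D,1,n/D)$*, on which every maximum likelihood estimator has $\mathrm E\,d^2(s,\hat s)\ge D\log(n/D)/(\kappa n)$.*

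## 5. A general exponential inequality

We work in the framework of Birgé and Massart (1998, Section 5). The observations are $Z_i=f(s,X_i,W_i)$, where the $2n$ variables $X_i,W_i$ are independent. We are given functions $\gamma(\cdot,t)$ for $t\in S$ and a point $s^*\in S$. We write $\nu_n(g)=n^{-1}\sum_i[g(Z_i)-\mathrm Eg(Z_i)]$. In this section $S$ always satisfies N$(D,B')$.

**Assumption M1$(q)$.** *There are non-negative functions $M,\Delta$ and constants $A,B>0$ such that, for all $u,v\in S$, all $i$ and all integers $m\ge2$,*

$$
|\gamma(z,u)-\gamma(z,v)|\le M(w)\Delta(x,u,v)\qquad\text{when }z=f(s,x,w),
$$

$$
\mathrm EM^m(W_i)\le a_mA^m,\qquad\frac1n\sum_{i=1}^n\mathrm E\Delta^m(X_i,u,v)\le b_md^2(u,v)B^{m-2}.
$$

*Here either (a) $a_m=1$ and $b_m=q(m)^m$ for all $m$, or (b) $a_m=q(m)^m$ and $b_m=1$ for all $m$.*

The original Assumption M1 has $m!/2$ in place of $q(m)^m$, so it implies M1$(q)$ with $q(x)=x$. To control the finest scales we use one of the next two assumptions. The first is unchanged from Birgé and Massart.

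**Assumption M2.** *The maps in Property* N *can be chosen so that $\|\Delta(\cdot,u,\pi u)\|_\infty\le r\delta$.*

**Assumption M3.** *The sieve is countable,* M1$(q)$ *holds with $q\equiv1$, and the functions $g_u=[\gamma(\cdot,s^*)-\gamma(\cdot,u)]/(AB)$ have values in $[-1,1]$. Moreover, for some $V,\theta\ge1$:*

- *the $\varepsilon$-covering number of $\{g_u\}$ in $L_1(Q)$ is at most $(e/\varepsilon)^V$, for all $0<\varepsilon\le1$ and all finitely supported probabilities $Q$;*
- *for $\sigma\ge\sqrt{D/n}$, the set $U_\sigma=\bigcup_{d(u,s^*)\le\sigma}\{g_u\neq0\}$ satisfies $\sum_i\mathrm P[Z_i\in U_\sigma]\le\theta n\sigma^2/B^2$.*

We define

$$
R=\begin{cases}D\int_1^\ell q(x)\,dx/x&\text{under M1}(q)\text{(a) and M2},\\ D\mathscr J_q&\text{under M1}(q)\text{(b) and M2},\\ V+D\log\log(e\theta)&\text{under M3.}\end{cases} \tag{5.1}
$$

**Theorem 4.** *In each of the three cases of (5.1), let $\tau>0$ and*

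$$
\rho^2=\frac{A^2}{\tau^2}+\frac{AB}\tau,\qquad n\sigma_D^2=D\vee\kappa\Big[\rho^2D(1+\log B')+\frac{AB}\tau R\Big],
$$

*where $\kappa$ is a suitable numerical constant. Then, for all $\sigma\ge\sigma_D$,*

$$
\mathrm P\Big[\sup_{u\in S}\frac{\nu_n[\gamma(\cdot,s^*)-\gamma(\cdot,u)]}{d^2(s^*,u)\vee\sigma^2}>\tau\Big]\le\exp\Big[-\frac{n\sigma^2}{\kappa\rho^2}\Big]. \tag{5.2}
$$

In the first two cases $R\le D\log(1+r\sqrt{D/n})$. Up to numerical constants, Theorem 4 therefore contains Theorem 5 of Birgé and Massart (1998).

**Corollary 1.** *In the setting of Theorem 4, let $\gamma_n(t)=n^{-1}\sum_i\gamma(Z_i,t)$. Assume that, for some $c_1,c_2>0$ and all $t\in S$,*

$$
c_1d^2(s,t)\le\mathrm E[\gamma_n(t)-\gamma_n(s)]\le c_2d^2(s,t). \tag{5.3}
$$

*If $\hat s$ minimizes $\gamma_n$ over $S$ to within $1/n$, then, for $p\ge1$,*

$$
\mathrm E\,d^p(s,\hat s)\le C(p,A,B,c_1,c_2)\Big[d^p(s,s^*)+\Big(\frac{D(1+\log B')+R}n\Big)^{p/2}\Big].
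$$

*Proof.* Take $\tau=c_1/4$. Outside the event in (5.2),

$$
c_1d^2(s,\hat s)\le c_2d^2(s,s^*)+\frac1n+\frac{c_1}4\big[2d^2(s,\hat s)+2d^2(s,s^*)+\sigma^2\big].
$$

Hence $d(s,\hat s)\le C[d(s,s^*)+\sigma]$. Integrating the tail bound over $\sigma\ge\sigma_D$ gives the result. □

## 6. Conclusion

### 6.1. The role of the tails

Bernstein's moment condition treats bounded, Gaussian and exponential variables alike. At the scale of the estimation error this costs only constants. The factor $\mathscr L$ arises at much smaller scales, where two elements of the sieve differ at only a few observations, and there the three cases behave differently. The factor of Birgé and Massart is optimal for Laplace errors when $\ell\le\lambda$, and for maximum likelihood in the situation of Proposition 1(iii). For bounded contrasts the term $\ell$ should be replaced by $\log\ell$.

### 6.2. What is left open

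Our lower bounds concern the worst sieve with given metric characteristics, and this sieve depends on $n$. A particular sieve may behave better, as may be detected by other measures of complexity such as the local empirical entropy of Zhivotovskiy and Hanneke (2018). We have not tried to lower the threshold $D\ge30$, nor studied the optimality of the term $V$ when $V$ is much larger than $D$. Unlike those of Birgé and Massart, our numerical constants are not made explicit.

## 7. Proofs

### 7.1. A family of Bernstein inequalities

We use Lemma 8 of Birgé and Massart (1998). It states that if $\xi_1,\dots,\xi_n$ are independent and $\sum_i\mathrm E|\xi_i|^m\le(m!/2)w^2b^{m-2}$ for all $m\ge2$, then $\sum_i(\xi_i-\mathrm E\xi_i)$ exceeds $w\sqrt{2z}+bz$ with probability at most $e^{-z}$. The next lemma lowers $b$ at the cost of a larger $w$.

**Lemma 1.** *Let $q$ be a gauge, and let $\xi_1,\dots,\xi_n$ be independent with $\sum_i\mathrm E|\xi_i|^m\le q(m)^mv^2c^{m-2}$ for all $m\ge2$. For all $x\ge1$ and $z>0$,*

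$$
\mathrm P\Big[\sum_i(\xi_i-\mathrm E\xi_i)>2e^{1+x/2}v\sqrt z+ecz\frac{q(x)}x\Big]\le e^{-z}.
$$

*Proof.* We have $q(m)\le(x\vee m)q(x)/x$, $x^m\le m!\,e^x$ and $m^m\le m!\,e^m$. Since $q(x)\le x$,

$$
q(m)^m\le m!\,e^x\Big(\frac{eq(x)}x\Big)^m\le\frac{m!}2\,2e^{2+x}\Big(\frac{eq(x)}x\Big)^{m-2}.
$$

Take $w^2=2e^{2+x}v^2$ and $b=ecq(x)/x$. □

### 7.2. Classes of functions with small expectations

**Lemma 2.** *Let $\mathscr F$ be a countable class of functions with values in $[0,1]$ which vanish outside a measurable set $U$. Assume that its covering numbers satisfy the bound $(e/\varepsilon)^V$ of Assumption* M3*. Let $N\ge30$ be an integer such that*

$$
\sum_i\mathrm P[Z_i\in U]\le NV,\qquad\sup_{f\in\mathscr F}\sum_i\mathrm Ef(Z_i)\le V/N .
$$

*Then $\mathrm P[\sup_{f}\sum_if(Z_i)>13V+4y]\le2e^{-y}$ for all $y>0$.*

*Proof.* Put $t=13V+4y$. Let $(Z_{i,j})_{i\le n,j\le N}$ be independent, with $Z_{i,j}$ distributed as $Z_i$. Consider the event

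$$
\mathscr A=\Big\{\exists f\in\mathscr F:\ \sum_if(Z_{i,1})>t\ \text{ and }\ \sum_i\sum_{j\ge2}f(Z_{i,j})\le2V\Big\}.
$$

Conditioning on the first column and using Markov's inequality shows that the probability to be bounded is at most $2\mathrm P[\mathscr A]$. By exchangeability within rows, $\mathrm P[\mathscr A]$ is unchanged if the role of the first column is played by the entries $(i,J_i)$, where the $J_i$ are uniform on $\{1,\dots,N\}$ and independent of each other and of the array.

Condition on the array, and let $n_U$ be the number of its entries in $U$. There is a finite set of $[0,1]$-valued functions $f'$ such that each $f\in\mathscr F$ satisfies $\sum_{i,j}|f-f'|(Z_{i,j})\le V$ for one of them. If $n_U\le V$, the zero function suffices. Otherwise we use the empirical measure of the entries in $U$, with $\varepsilon=V/n_U$, and obtain $(en_U/V)^V$ functions. Since $eu\le e^u$, their number is at most $N^{2V}\exp(n_U/N^2)$ in both cases. As $\mathrm En_U\le N^2V$, the expectation of this bound is at most $N^{2V}e^{2V}\le N^{3V}$.

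For a given $f'$, put $\Sigma=\sum_{i,j}f'(Z_{i,j})$ and $Y=\sum_if'(Z_{i,J_i})$. On the modified event, some $f'$ has $Y>t-V\ge3V$ and $\Sigma-Y\le3V$. It then has $\Sigma>t-V$ and $Y\ge\Sigma/2$. The conditional mean of $Y$ is $\Sigma/N$. By Chernoff's bound and $N\ge(2e)^2$, the conditional probability that $Y\ge\Sigma/2$ is at most $(2e/N)^{\Sigma/2}\le N^{-\Sigma/4}$. Thus $\mathrm P[\mathscr A]\le N^{3V-(t-V)/4}=N^{-y}$. □

### 7.3. Proof of Theorem 4

Write $G(t,u)=n\nu_n[\gamma(\cdot,t)-\gamma(\cdot,u)]$. Let $\mathscr B$ be the ball of centre $s^*$ and radius $\sigma\ge\sqrt{D/n}$, and let $y\ge D(4+\log B')$. We first show that, with probability at least $1-5e^{-y}$,

$$
\sup_{u\in\mathscr B}G(s^*,u)\le\kappa_1A\big[\sigma\sqrt{ny}+B(y+R)\big], \tag{7.1}
$$

where $\kappa_1$ is numerical.

For $j\ge0$ put $x_j=2^jy/D$ and $\delta_j=\sigma e^{-x_j}$. Let $\pi_j$ be the map of Property N at scale $\delta_j$, chosen as in M2 when that assumption holds. Its range has at most $e^{2Dx_j}$ points. We call the pairs $(\pi_ju,\pi_{j+1}u)$, $u\in\mathscr B$, the *links of level $j$*. There are at most $e^{6Dx_j}$ of them, each of length at most $2\delta_j$. By M1$(q)$, Lemma 1 applies to $G(t,t')$ with $v=A\sqrt n\,d(t,t')$ and $c=AB$.

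*Control of the first net.* Take $x=1$ and $z=3y$ in Lemma 1. Except with probability $e^{-y}$,

$$
\sup_{u\in\mathscr B}G(s^*,\pi_0u)\le\kappa A[\sigma\sqrt{ny}+By]. \tag{7.2}
$$

*Control of the links.* Take $x=x_j$ and $z=7Dx_j$. Except with probability $e^{-Dx_j}$, all links of level $j$ satisfy

$$
G(t,t')\le\kappa A\big[\sigma\sqrt{nD}\,x_je^{-x_j/2}+BDq(x_j)\big]. \tag{7.3}
$$

We have $\sum_je^{-Dx_j}\le2e^{-y}$ and $\sum_jx_je^{-x_j/2}\le\kappa$. Also $x_0\ge4$, and $q(x_j)\le4q(x)$ for $x\in[x_j/4,x_j/2]$. Hence, for any $a\ge1$,

$$
\sum_{j:\,x_j<2a}q(x_j)\le6\int_1^aq(x)\frac{dx}x. \tag{7.4}
$$

*End of the chain under* M2. We use (7.3) only when $x_j<2\ell$. A link $(t,t')$ of any level $j$ satisfies

$$
|\gamma(Z_i,t)-\gamma(Z_i,t')|\le M(W_i)\,[\Delta(X_i,t,t')\wedge2r\delta_j].
$$

Since $a_m\le m^m$ and $b_2\le4$, Lemma 1 also applies with the identity gauge, $v=4A\sqrt n\,\delta_j$ and $c=2Ar\delta_j$. Take $x=1$ and $z=7Dx_j$, and note that $rD\le e^\ell\sqrt{nD}$. If $x_j\ge2\ell$ then, except with probability $e^{-Dx_j}$, all links of level $j$ satisfy

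$$
G(t,t')\le\kappa A\delta_j\big[\sqrt{nDx_j}+rDx_j\big]\le2\kappa A\sigma\sqrt{nD}\,x_je^{-x_j/2}.
$$

Finally, $|G(\pi_ju,u)|\le r\delta_j\sum_i[M(W_i)+\mathrm EM(W_i)]$ tends to $0$. Summing along the chain and using (7.4), we obtain (7.1) with $R=D\int_1^\ell q(x)\,dx/x$, with probability at least $1-3e^{-y}$. This holds under both alternatives of M1$(q)$, and settles the first case of (5.1).

*Truncation under alternative (b).* Put $T=3eAq(\lambda)$ and split $\gamma$ into $\gamma\mathbb 1_{\{M\le T\}}$ and $\gamma\mathbb 1_{\{M>T\}}$, regarded as functions of $(x,w)$. The first part satisfies M1(b) with the gauge $q(\cdot\wedge\lambda)$ and the constant $3eA$. The previous step applies to it and gives $R=D\mathscr J_q$.

For the second part, let $M_i'=M(W_i)\mathbb 1_{\{M(W_i)>T\}}$. Since $b_m=1$ for all $m$, we have $\Delta(X_i,s^*,t)\le B$ almost surely, simultaneously for the countably many points $t$ of the nets. Letting $j\to\infty$ and using M2, we see that the second part contributes at most $B\sum_i(M_i'+\mathrm EM_i')$, uniformly over $\mathscr B$.

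Markov's inequality of order $\lceil2\lambda\rceil\le3\lambda$ gives $\mathrm P[M(W_i)>T]\le e^{-2\lambda}$. By the Cauchy–Schwarz inequality, $\mathrm E(M_i')^m\le(2mA)^me^{-\lambda}$ for all $m\ge1$. Lemma 1, with the identity gauge and $x=1$, now shows that, except with probability $e^{-y}$,

$$
\sum_i(M_i'+\mathrm EM_i')\le\kappa A(ne^{-\lambda}+y).
$$

Since $ne^{-\lambda}\le D(1+\log\ell)\le y+D\mathscr J_q$, the second case follows.

*End of the chain under* M3. As $D\le y$, we may assume that $V\ge D$. Put $w=n\sigma^2/B^2$ and $N=\lceil30\theta(1+w/D)\rceil$. Let $J$ be the first index with $x_J\ge2\log N$. We use (7.3) for $j<J$. By (7.4), the number of these levels is at most

$$
6\log\log N\le6\big[\log4+\log\log(e\theta)+\sqrt{w/D}\big],
$$

because $\log N\le4(1+\log\theta)(1+\log(1+w/D))$. As $BD\sqrt{w/D}=\sigma\sqrt{nD}$, their total contribution has the order required in (7.1).

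The functions $f_u=|g_u-g_{\pi_Ju}|/2$, $u\in\mathscr B$, vanish outside $U_\sigma$ and have covering numbers at most $(e/\varepsilon)^{2V}$. We have $\sum_i\mathrm P[Z_i\in U_\sigma]\le\theta w\le NV$. By the Cauchy–Schwarz inequality,

$$
\sum_i\mathrm Ef_u(Z_i)\le\sqrt{\theta w}\,\sqrt w\,e^{-x_J}\le V/N .
$$

Lemma 2, with $2V$ in place of $V$, gives $\sup_{u\in\mathscr B}G(\pi_Ju,u)\le\kappa AB(V+y)$ except with probability $2e^{-y}$. This proves (7.1) in the third case.

*From balls to the whole sieve.* Let $\sigma\ge\sigma_D$, $\sigma_j=2^j\sigma$ and $y_j=n\sigma_j^2/(\kappa\rho^2)$, where $\kappa$ is now the constant of the theorem. For $j\ge1$ we have $y_j\ge4D(1+\log B')$, so (7.1) applies to $(\sigma_j,y_j)$. If $\kappa$ is large enough, its right-hand side is at most

$$
\kappa_1(\kappa^{-1/2}+2\kappa^{-1})\,\tau n\sigma_j^2\le\tau n\sigma_{j-1}^2 .
$$

Every $u\in S$ satisfies $\sigma_{j-1}\le d(s^*,u)\vee\sigma\le\sigma_j$ for some $j\ge1$. Since $y_0\ge1$, the probability in (5.2) is at most $5\sum_{j\ge1}\exp(-4^jy_0)\le e^{-y_0}$. □

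### 7.4. Proofs of the risk bounds

*Proof of Theorem 1(i).* Take $\Delta(x,u,v)=|u(x)-v(x)|$ and $B=2$, so that M2 holds. In setting (LS), M1$(q)$(b) holds with $M(w)=2|w|+4$ and $A=2K+4$, and (5.3) holds with $c_1=c_2=1$.

In setting (LAD), take $M=A=1$. If $F_W$ is the distribution function of $W$, then

$$
\mathrm E[|W-a|-|W|]=\int_0^a(2F_W(v)-1)\,dv .
$$

For $|a|\le2$ this lies between two positive multiples of $a^2$, which gives (5.3). In both settings we apply Corollary 1 and take the infimum over $s^*$. □

*Proof of Theorem 2.* Fix $s^*\in S$ and put $b=d(s,s^*)$. Proposition 3 of Baraud and Birgé (2018), written in terms of $d^2$, which is twice the squared Hellinger distance, states that

$$
n^{-1}\mathrm E\,\mathbf T(s^*,u)\le2b^2-\tfrac3{16}d^2(s,u). \tag{7.5}
$$

In case (ii) let $\Omega=\{0<s\le2s^*\}$. In case (i) let $\Omega$ be the intersection of this set with $\{s^*\ge\sqrt{D/n}\}$. Since $s\le2(s-s^*)$ where $s>2s^*$, in both cases

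$$
\mathrm P[Z_1\notin\Omega]\le4b^2+4D/n. \tag{7.6}
$$

Put $\gamma(\cdot,u)=-\mathbb 1_\Omega\,(u-s^*)/(u+s^*)$ and $\Delta(\cdot,u,v)=|\gamma(\cdot,u)-\gamma(\cdot,v)|/4$. Then $\Delta\le1/2$ and $\Delta\le\mathbb 1_\Omega|u-v|/(2s^*)$, so $\mathrm E\Delta^2\le d^2(u,v)$. Thus M1 holds with $X_i=Z_i$, $q\equiv1$, $M=A=4$ and $B=1/2$.

In case (i), M2 holds with $r\sqrt{n/D}$ in place of $r$, so $R=D\log\log(e+r)$. In case (ii), $g_u(z)$ is, for each $z$, a continuous non-decreasing function of $u(z)$. The class $\{g_u\}$ therefore has VC dimension at most $V$. By (3.1), M3 holds with $5V$ and $\theta=n/D$.

Apply Theorem 4 with $\tau=1/32$. Outside the event in (5.2), it follows from (7.5) that, for all $u\in S$,

$$
\frac{\mathbf T(s^*,u)}n\le\Theta-\frac{d^2(s,u)}8,\qquad\Theta=\frac1n\sum_i\mathbb 1_{\{Z_i\notin\Omega\}}+\mathrm P[Z_1\notin\Omega]+3b^2+\sigma^2 .
$$

Hence $\Upsilon(s^*)\le n\Theta$, while $\Upsilon(\hat s)\ge-\mathbf T(s^*,\hat s)\ge n[d^2(s,\hat s)/8-\Theta]$. This gives $d^2(s,\hat s)\le16\Theta+8/n$. We conclude by integrating over $\sigma$ and using (7.6). □

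*Proof of Theorem 3.* Take $\gamma((x,y),t)=|y-t(x)|$ and $s^*=s$. By (3.1), M3 holds with $M=A=B=1$, $\Delta=|u-v|$, $5V$ and $\theta$. Take $\tau=h/2$. Outside the event in (5.2),

$$
hd^2(s,\hat s)\le\mathscr E(\hat s)\le(h/2)\,[d^2(s,\hat s)\vee\sigma^2].
$$

Hence $\mathscr E(\hat s)\le h\sigma^2/2$. Since $\rho^2\le6/h^2$, integration gives the result. □

### 7.5. A family of unfavourable sieves

Let $D\ge30$ and $k=\lfloor D/30\rfloor$, so that $D/60\le k\le D/30$. Fix an integer $J\ge1$ and put $L=2^J-1$. We split the positions of a binary word of length $L$ into blocks. Block $j$ consists of the positions $2^{j-1}\le l<2^j$, and can be filled in $N_j=2^{2^{j-1}}$ ways. Fix real numbers $m_j$ with $1\le m_j\le\exp(2^{j-3})$.

We place in $[0,1]$ an interval $I$, whose length will be chosen later, and the following intervals for each $a\le k$.

- Each word of length $l$, $1\le l\le L$, receives a *tag*, of length $2^{-l/4}/n$.
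- Each word of length $2^{j-1}-1$, $1\le j\le J$, receives a *window*, of length $m_j/n$. The window is cut into $N_j$ equal *cells*, labelled by the fillings of block $j$. Since $m_j\le N_j^{1/2}$, a cell has length at most $2^{-2^j/4}/n$.

In the *long layout*, the tags, the windows and $I$ are pairwise disjoint. If all $m_j$ equal $1$, their total length is at most $|I|+3\cdot2^Lk/n$.

In the *short layout*, for each $a$, we identify tags whose words have the same length and last letter, and windows whose words have the same length. Intervals which are not identified are disjoint. The total length is at most $|I|+(11+\sum_jm_j)k/n$. In each application we check that the layout fits into $[0,1]$.

Let $\omega=(\omega_1,\dots,\omega_k)$ be a list of words of length $L$. Let $F_\omega$ be the union of $I$ and, for each $a$, of the following sets: the tags of all prefixes of $\omega_a$, and, in each window attached to a prefix of $\omega_a$, the cell labelled by the next block of $\omega_a$. The measure $|F_\omega|$ does not depend on $\omega$ and is at most $|I|+11k/n$.

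Let $l_a$ be the first position at which $\omega_a$ and $\omega_a'$ differ, with $l_a=\infty$ if they are equal, and put $\beta(\omega,\omega')=\sum_a2^{-l_a/4}$. The two tags at position $l_a$ are disjoint, while all tags and cells determined before that position coincide. Since $\sum_{l\ge0}2^{-l/4}<6.5$, in both layouts

$$
\beta(\omega,\omega')\le n\,|F_\omega\triangle F_{\omega'}|\le26\,\beta(\omega,\omega'). \tag{7.7}
$$

**Lemma 3.** *Let the functions $t_\omega$ satisfy, for some $c,H>0$,*

$$
c^2\beta(\omega,\omega')\le nd^2(t_\omega,t_{\omega'})\le26c^2\beta(\omega,\omega'),\qquad\|t_\omega-t_{\omega'}\|_\infty\le cH .
$$

*If $H^22^{L/4}\le r^2k/n$, then for any $s$ the sieve $\{s\}\cup\{t_\omega\}_\omega$ satisfies* M$(D,1,r)$*, and does so for balls of every radius $\sigma>0$.*

*Proof.* By scaling we may take $c=1$. Consider a ball of radius $\sigma$ which contains some $t_{\omega^0}$, and let $\delta\le\sigma/5$. Let $l'$ and $l''$ be the smallest non-negative integers such that

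$$
26k2^{-l'/4}\le n\delta^2,\qquad k2^{-l''/4}\le n\sigma^2 .
$$

Then $0\le l'-l''\le1+4\log_2(26\sigma^2/\delta^2)$.

Group the $t_\omega$ in the ball according to the first $l'$ letters of all $k$ words. Let $\pi$ send each group to one of its members, and let $\pi s=s$ if $s$ is in the ball. Then $d(u,\pi u)\le\delta$. The uniform condition is clear if $r\delta\ge H$. Otherwise $n\delta^2<k2^{-L/4}$, so $l'>L$ and $\pi$ is the identity.

It remains to count the groups. For $t_\omega$ in the ball, define $l_a$ relative to $\omega^0$ and put $u_a=(l''-l_a)_+$. If $u_a\ge1$, the minimality of $l''$ gives $2^{-l_a/4}>2^{(u_a-1)/4}n\sigma^2/k$. Since $\beta(\omega,\omega^0)\le4n\sigma^2$ and $u\le3\cdot2^{(u-1)/4}$, we obtain $\sum_au_a\le12k$. There are at most $\binom{13k}k\le2^{13k}$ such vectors $(u_a)$. Given $u_a$, at most $l'-l''+u_a+1$ of the first $l'$ letters of $\omega_a$ are free. The range of $\pi$ therefore has at most

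$$
1+2^{25k}2^{k(l'-l''+1)}\le\big[2^{28}26^4(\sigma/\delta)^8\big]^k\le(\sigma/\delta)^{29k}\le(\sigma/\delta)^D
$$

points, because $2^{28}26^4\le5^{21}$. □

**Lemma 4.** *Let the $X_i$ be independent and uniform on $[0,1]$. Let the $\xi_i$ be independent copies of $\xi$, independent of the $X_i$. Assume that, for some $K\ge1$ and some gauge $q$, we have $\mathrm E|\xi|\le K$ and $\mathrm P[\xi\ge q(x)/K]\ge e^{-x}/K$ for all $x\ge1$. Put*

$$
\Xi(F)=\sum_i\xi_i\mathbb 1_F(X_i),\qquad q_j=q(1+\log m_j),\qquad\Lambda=k\sum_{j=1}^Jq_j .
$$

*There is $p\in(0,1)$, depending only on $K$, such that, in either layout, $n|F_\omega|\le p\Lambda$ implies*

$$
\mathrm P\big[\max_\omega\Xi(F_\omega)\ge p\Lambda\big]\ge p .
$$

*Proof.* Call a cell of block $j$ *good* if it contains exactly one $X_i$, and $\xi_i\ge q_j/K$ for this $i$. Let $U$ be the number of good cells in a fixed window of block $j$, and put $\alpha=m_j\mathrm P[\xi\ge q_j/K]\ge1/(eK)$. Cells have length at most $1/n$, so $\mathrm EU\ge\alpha/e$. Also $U$ is bounded by a binomial variable with mean $\alpha$, so $\mathrm EU^2\le\alpha+\alpha^2$. Therefore

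$$
\mathrm P[U>0]\ge\frac{(\mathrm EU)^2}{\mathrm EU^2}\ge p_1=\frac1{e^2(1+eK)} .
$$

We build $\hat\omega$ block by block. In the window attached to the current prefix, we choose the first good cell if there is one, and the first cell otherwise.

Although the intervals visited depend on the data, their contents have the same law as for a fixed $\omega$. To see this, fix $\omega$ and consider $I$ together with the tags and windows attached to the prefixes of the $\omega_a$. These intervals are disjoint, and their lengths do not depend on $\omega$. Let $\mathscr C_\omega$ record, for each of them, the indices, relative positions and marks $\xi_i$ of the points which it contains. The law of $\mathscr C_\omega$ is that of a variable $\mathscr C$ not depending on $\omega$. Our rule defines a map $\Phi$ such that $\{\hat\omega=\omega\}=\{\Phi(\mathscr C_\omega)=\omega\}$. Hence

$$
\mathrm P[\mathscr C_{\hat\omega}\in\cdot\,]=\sum_\omega\mathrm P[\mathscr C\in\cdot\,,\ \Phi(\mathscr C)=\omega]=\mathrm P[\mathscr C\in\cdot\,].
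$$

Now $\Xi(F_{\hat\omega})\ge\Gamma_1/K-\Gamma_2$. Here $\Gamma_1$ is the sum of the $q_j$ over the visited windows which have a good cell. The term $\Gamma_2$ is the sum of the $|\xi_i|$ over the points in $I$, in the visited tags and in the first cells of the visited windows. Both are functions of $\mathscr C_{\hat\omega}$, so $\mathrm E\Gamma_1\ge p_1\Lambda$ and $\mathrm E\Gamma_2\le Kn|F_\omega|\le Kp\Lambda$.

As $\Gamma_1\le\Lambda$, we have $\mathrm P[\Gamma_1\ge p_1\Lambda/2]\ge p_1/2$. With $p=p_1^2/(16K^2)$, Markov's inequality gives $\mathrm P[\Gamma_2\ge p_1\Lambda/(4K)]\le p_1/4$. Thus $\Xi(F_{\hat\omega})\ge p_1\Lambda/(4K)\ge p\Lambda$ with probability at least $p_1/4\ge p$. □

### 7.6. Proof of Theorem 1(ii)

Take $s=0$. In setting (LS) let $c=1/K$ and $\xi_i=2cW_i-c^2$. In setting (LAD) choose $c\in(0,1]$ with $\mathrm P[W\ge c]>0$, and let $\xi_i=|W_i|-|W_i-c|$. In both settings the $\xi_i$ satisfy the assumptions of Lemma 4, with a suitable constant in place of $K$. On a sieve of functions $c\mathbb 1_F$, minimizing the criterion amounts to maximizing $\Xi(F)$.

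*The term $1+\log B'$.* Take $m=n\wedge\lfloor D\log_2(5B')\rfloor$ disjoint intervals of length $1/n$, and let $F$ range over their unions. This sieve has at most $(5B')^D$ points, so it satisfies M$(D,B',r)$ with $\pi$ the identity. With probability at least $e^{-1}\mathrm P[\xi>0]$, a given interval contains exactly one point and its mark is positive. The interval then belongs to every maximizer. The risk is therefore at least $C^{-1}[1\wedge(D(1+\log B')/n)]$.

*The term $\mathscr J_q$.* It remains to find a sieve with risk at least $C^{-1}[1\wedge(D\mathscr J_q/n)]$. By the first part, we may assume that $n/D$ and $\mathscr J_q$, hence also $\ell$, exceed a large constant. Use the short layout with

$$
J=\lfloor\log_2\ell\rfloor\wedge\lfloor n/D\rfloor,\qquad m_j=\exp(2^{j-3})\wedge\frac n{DJ},\qquad|I|=\frac{p\Lambda}{2n},
$$

and let $S=\{0\}\cup\{c\mathbb 1_{F_\omega}\}_\omega$. Since $kJ\le\Lambda\le k\sum_jm_j\le n/30$, the layout fits into $[0,1]$. For $\ell\ge5$ we have

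$$
r^2k/n\ge(e^\ell-e)^2/60\ge e^\ell\ge2^{L/4}.
$$

By (7.7) and Lemma 3 with $H=1$, the sieve satisfies M$(D,1,r)$.

We may assume that $J\ge22/p$, so that $n|F_\omega|\le p\Lambda$. By Lemma 4, with probability at least $p$ the function $0$ is not a minimizer. On that event $d^2(s,\hat s)\ge c^2|I|$. The risk is thus at least $c^2p^2\Lambda/(2n)$.

If $J=\lfloor n/D\rfloor$, then $\Lambda\ge kJ\ge n/120$ and the proof is complete. Otherwise $\ell<2^{J+1}$. Since $J\le2(1+\log\ell)$, we have $\lambda\le2[1+\log(n/(DJ))]$. Hence $1+\log m_j\ge(2^{j+1}\wedge\lambda)/16$, and $q(2^{j+1}\wedge\lambda)\le16q_j$. Finally,

$$
\mathscr J_q\le\sum_{j=0}^Jq(2^{j+1}\wedge\lambda)\le32\sum_{j=1}^Jq_j\le1920\,\Lambda/D .\qquad\square
$$

### 7.7. Proof of Proposition 1

In (ii) and (iii) we take $\theta=r=n/D$. In all three parts let $J=\lfloor\log_2\log_2\theta\rfloor$, $m_j=1$ and $q\equiv1$. Then $\Lambda=kJ$ and $2^{L+1}\le\theta$. By the choice of $\kappa$, we may assume that $J$ exceeds any given numerical constant. In (ii) and (iii) we then have

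$$
2^{2^J/2}\le\sqrt{n/D}\le r^2k/n. \tag{7.8}
$$

We write $N(F)$ for the number of observations in $F$.

(i) Let the $Y_i$ be Bernoulli variables with mean $1/4$, independent of the design, so that $s=0$. Put $\xi_i=2Y_i-1$. Use the long layout with $|I|=p\Lambda/(2n)$, and let $S=\{0\}\cup\{\mathbb 1_{F_\omega}\}_\omega$. The layout has total length at most $\theta D/n\le1$, so the capacity is at most $\theta$. Lemma 3, with $r$ large, gives N$(D,1)$.

To each point $x\in\bigcup_\omega F_\omega$ correspond an index $a$ and a word $v$ such that $x\in F_\omega$ if and only if $v$ is a prefix of $\omega_a$. For $x\in I$ we take $a=1$ and the empty word. Two points with the same index cannot be shattered. Indeed, if one word is a prefix of the other, membership of one point implies membership of the other, and otherwise no set contains both. The VC dimension is therefore at most $k$.

Minimizing the empirical error amounts to maximizing $\Xi$. By Lemma 4, $\hat s\ne0$ with probability at least $p$, and then $\mathscr E(\hat s)\ge|I|/2$.

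(ii) Let $\xi\equiv1$ and use the long layout with $|I|=p^2\Lambda/(16n)$. For large $J$ we have $n|F_\omega|\le p^2\Lambda/8$, and there is room for a further disjoint interval $I'$ with $|I'|=|F_\omega|$. Let $S$ consist of $s=1$ and the functions $t_\omega\ge0$ given by

$$
t_\omega^2=1+\tfrac12\mathbb 1_{F_\omega}-\tfrac12\mathbb 1_{I'} .
$$

By (7.7) and (7.8), Lemma 3 applies with $c=\sqrt{3/2}-1$ and $H=1$.

At each point of $[0,1]$, the elements of $S$ take the value $1$ and at most one other value. The VC dimension is therefore that of the sets $\{t\ne1\}$, which is at most $k$ as in (i). For the same reason $\mathbf T(t,u)=\Gamma(u)-\Gamma(t)$, where $\Gamma=\mathbf T(s,\cdot)$. Thus $\Upsilon=\max\Gamma-\Gamma$. A direct computation gives

$$
\Gamma(t_\omega)\ge[N(F_\omega)-2N(I')]/10 .
$$

By Markov's inequality, $\mathrm P[N(I')\ge p\Lambda/4]\le p/2$. Lemma 4 then shows that $\max\Gamma\ge p\Lambda/20>1$ with probability at least $p/2$. On this event $s$ is not a rho-estimator, so $d^2(s,\hat s)\ge c^2|I|$.

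(iii) Use the short layout with $|I|=2^{J-11}k/n$, and let $s=1$ and $H=2^{2^{J-3}}$. Let $t_\omega$ be equal to $1+H$ on the $k$ cells of block $J$ in $F_\omega$, to $2$ on the rest of $F_\omega$, to $1/2$ on a further disjoint interval $I'$, and to $1$ elsewhere.

The length of a cell of block $J$, multiplied by $H^2$, equals $2^{-2^J/4}/n$. Hence $\int t_\omega^2=1$ for a length $|I'|\le4|I|+48k/n$ which does not depend on $\omega$, and all the intervals fit into $[0,1]$. The same identity shows that the proof of (7.7) applies to $nd^2(t_\omega,t_{\omega'})$. Since $H^22^{L/4}\le2^{2^J/2}$, Lemma 3 and (7.8) give M$(D,1,r)$.

Each of the $k$ windows of block $J$ contains an observation with probability greater than $1/2$. At least $k/4$ of them do so with probability at least $1/3$. On that event, some $\omega$ satisfies

$$
\sum_i\log t_\omega(Z_i)\ge\frac k4\log H-N(I')\log2=\big[k2^{J-5}-N(I')\big]\log2 .
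$$

For large $J$ we have $\mathrm EN(I')\le k2^{J-8}$, so $\mathrm P[N(I')\ge k2^{J-5}]\le1/8$. With probability at least $1/3-1/8$, the function $s$ therefore does not maximize the likelihood. Then $d^2(s,\hat s)\ge|I|$, which is of order $(D/n)\log(n/D)$. □
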